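\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\real}{\mathbb{R}}
\newcommand{\cplx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\name}[1]{\emph{\textbf{(#1)}}}

\title{Efficient Capability Composition under Convex Additive Constraints\\
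with Logarithmically Many Gaussian Spare Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative models trained on single agents can be combined by conditioning their product on the constraints of a cooperative task. Guidance methods for this problem can stall, and they need not return the conditioned distribution. We study tasks in which the contributions of $N$ agents add up and the total must lie in a convex set. Each contribution ranges over a set of diameter at most $D$, while the priors and the dimension are arbitrary. We prove that order $D^2\log N$ spare agents with standard Gaussian contributions make the density of the total log-concave. A sampler that updates one agent at a time then has spectral gap at least $1/(4N)$. It approaches the conditioned distribution in a number of steps that is polynomial in $N$ and logarithmic in the inverse probability of the task. Each step requires exact draws from a linear tilt of one prior and from a Gaussian restricted to the convex set. The number of spare agents is optimal up to a constant factor in the worst case, because with $D=1$ and a small multiple of $\log N$ spare agents the problem is NP-hard. The proofs rest on dual ascent driven by imaginary noise.
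\end{abstract}

\section{Introduction}\label{sec:intro}

A generative model trained on one robot knows nothing about its teammates. Morales, Lin, Egerstedt and Pasqualetti~\cite{MLEP} showed that such models can still produce cooperation, when their product is sampled under a barrier that encodes the task. Under a reachability assumption their sampler can approach every admissible trajectory, and agents can be added without retraining. Two difficulties remain. The sampler can stall: when a door has to be held open at the right time, about $30\%$ of the samples succeed. Also, the distribution of the samples is not identified. The natural target is the product prior conditioned on the task. The task can have exponentially small probability, however, and conditioning a diffusion model is intractable in general~\cite{GJPPX}.

We use the freedom to add agents to remove both difficulties for tasks in which capabilities add up, as forces on a common load do. In optimization, the Shapley--Folkman lemma shows that a sum of many small sets is nearly convex, so that large separable problems have a small duality gap~\cite{Starr,AE}. We prove a counterpart for sampling. A sum of $N$ independent bounded vectors, in any dimension, becomes exactly log-concave after the addition of a Gaussian with variance of order $\log N$. The sum itself can have variance of order $N$, so the constraint can still couple the agents strongly.

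\noindent\textbf{Related work.}
Barrier guidance returns a feasible sample when its barrier condition can be met at every step~\cite{GAP,MLEP}, and single-agent models have also been coordinated through a cost function~\cite{CoDi}. Moitra, Risteski and Rohatgi~\cite{MRR} show that exact scores suffice to sample linear tilts of a diffusion prior. They also show that a concave quadratic tilt with large coefficients is NP-hard to sample, even for a product prior and rank one. For two-point priors and a prescribed total, our target is an Ising model with negative semidefinite interactions. Efficient samplers are known when the interaction matrix has small spectral width~\cite{EKZ}, which here can require a Gaussian variance of order $ND^2$, and under conditions that allow a bounded number of outlying eigenvalues~\cite{KLR,AKV}. We allow any number of them. Log-concavity is known for high convolution powers of suitable laws on the integers~\cite{OR}. It is also known when the Gaussian is wider than the support of the sum~\cite{BGMZ}, which here can require variance of order $N^2D^2$. The logarithm in our threshold has the same origin as the one in the smoothing parameter of a lattice~\cite{MR}.

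Our sampler is a Gibbs sampler with an auxiliary Gaussian variable, as in~\cite{LST,XC}. Its analysis uses the complex Langevin equation of Parisi and Klauder~\cite{Parisi,Klauder}, a heuristic that can converge to wrong answers~\cite{ASS}. The main technical step is to prove it correct in our setting. We then use an energy estimate in the spirit of Helffer and Sj\"ostrand~\cite{HS}, and the local-to-global induction of~\cite{CCL,ALO}.

\noindent\textbf{Contributions.}
Suppose that each contribution has diameter at most $D$, and that the team includes at least $C_0D^2\log N$ spare agents with standard Gaussian contributions, where $C_0$ is an absolute constant. First, we prove that the total contribution has a log-concave density, for all priors and in every dimension (Theorem~\ref{thm:lc}). Second, for every convex constraint on the total, we reduce sampling the conditioned team to polynomially many draws from single-agent tilts and restricted Gaussians (Theorem~\ref{thm:mix}). Third, for coordinatewise inequalities, we show that enough surplus capacity of the ordinary agents can replace the Gaussian agents, at the cost of a soft margin (Corollary~\ref{cor:margin}). Finally, we prove that $(\log N)/257$ spare agents do not suffice for polynomial-time sampling when $D=1$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:hard}).

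\section{Problem formulation}\label{sec:problem}

Consider $N\ge2$ agents with independent trajectories $X_i\sim p^i$, and let $X=(X_1,\dots,X_N)$. The prior $p^i$ is any probability distribution on the trajectories of agent $i$. Constraints that involve only agent $i$ are included in $p^i$. A trajectory contributes a vector $y_i(X_i)\in\real^m$ to the task, where $y_i$ is measurable and its range has diameter at most $D>0$. The team also contains $\sigma^2$ spare agents with independent standard Gaussian contributions. Any other common mean and nonsingular covariance reduce to this case by a change of coordinates. The total contribution is
\begin{equation}\label{eq:total}
 W=S+\sigma G,\qquad S=\sum_{i=1}^Ny_i(X_i),\qquad G\sim\mathcal N(0,I).
\end{equation}
The task is the event $\mathcal C=\{W\in K\}$, where $K\subseteq\real^m$ is closed and convex with nonempty interior. We write $Z$ for the density of $W$, $\pi$ for the law of $X$ given $\mathcal C$, and $\pi_w$ for the law of $X$ given $W=w$, so that
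\begin{equation}\label{eq:piw}
 \pi_w(\dd X)\propto e^{-\norm{w-S}^2/2\sigma^2}\prod_ip^i(\dd X_i).
\end{equation}
The problem is to sample $(X,W)$ given $\mathcal C$. The contributions of the individual spare agents, given their sum $W-S$, are then Gaussian.

\begin{assumption}\name{Enough spare agents}\label{as:spare}
$\sigma^2\ge C_0D^2\log N$, where $C_0$ is a sufficiently large absolute constant.
\end{assumption}

The proofs use only \eqref{eq:total}, so $\sigma^2$ need not be an integer and the Gaussian term may have another source. For instance, suppose that each agent adds its own noise $\mathcal N(0,\delta^2I)$ to its contribution. Then $\sigma^2=N\delta^2$, and Assumption~\ref{as:spare} holds for every team with $N/\log N\ge C_0D^2/\delta^2$.

\begin{example}\name{Carrying a load}
Let $y_i(X_i)$ list the bounded forces that agent $i$ applies to a load over $T$ timesteps. If the load has linear dynamics and must lie in a given convex set at each time, the admissible total forces form a convex set $K$. The priors may be multimodal, and $m$ grows with $T$.
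\end{example}

\begin{example}\name{Holding a door}\label{ex:door}
For $t=1,\dots,T$ and a capacity $k\in[1,N]$, let coordinate $t$ of $y_i(X_i)$ be
\[
 \one\{\text{agent $i$ holds the door at $t-1$}\}-k^{-1}\one\{\text{agent $i$ is in the doorway at $t$}\}.
\]
Then $D^2\le4T$, and the coordinatewise inequality $S\ge0$ says that each holder lets at most $k$ agents through. For $k=N$ it says that the doorway is empty or somebody has held the door, which is the union constraint of the escape room in~\cite{MLEP}. This task has no Gaussian term, and we return to it in Corollary~\ref{cor:margin}.
\end{example}

\begin{assumption}\name{Available operations}\label{as:ops}
The sampler can draw from the tilted prior proportional to $e^{\theta\cdot y_i}p^i$, for any $i$ and $\theta\in\real^m$. It can also draw from $\mathcal N(s,\sigma^2I)$ restricted to $K$, for any $s\in\real^m$.
\end{assumption}

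The first operation involves one agent. When $y_i$ is linear, the score of the tilted prior is a shifted copy of the score of $p^i$~\cite{MRR}, so no retraining is needed. When $p^i$ is a finite Markov chain and $y_i$ is a sum over timesteps, a forward-backward recursion performs the draw. The second operation is a log-concave sampling problem, which splits into scalar draws when $K$ is a box or an orthant.

\section{Main results}\label{sec:main}

Assumption~\ref{as:spare} is in force throughout this section. In the proofs we rescale so that $D=1$, and we translate the contributions so that $\norm{y_i}\le1$. The letters $C$ and $c$ denote positive absolute constants that do not depend on $C_0$. The letter $\eps$ denotes a quantity of the form $Ce^{-c\sigma^2}$, which may change from line to line. We choose $C_0$ last, so that $\eps$ absorbs every fixed power of $N$ and $\sigma$. An agent may have a constant contribution, so the results also cover teams with fewer than $N$ agents and the same $\sigma$.

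Let $\iota=\sqrt{-1}$. On $\cplx^m$ we use the bilinear product $\theta\cdot\theta'$ and the real inner product $\langle\theta,\theta'\rangle=\re(\bar\theta\cdot\theta')$. A map $b$ is $\lambda$-monotone if $\langle\theta-\theta',b(\theta)-b(\theta')\rangle\ge\lambda\norm{\theta-\theta'}^2$, and monotone if this holds with $\lambda=0$. The $L^2$ norm of a random vector is $\norm{\cdot}_2$.

We begin with \emph{finite instances} of \eqref{eq:piw}. These have at most $N$ agents, at most five trajectories per agent, each with positive probability, and $m\le5N$. Let $P_i$ be the orthogonal projection onto the span of the values of $y_i$, which has rank at most five. For a complex function $g$ of the trajectory of agent $i$, let $q_g$ be $e^gp^i$ normalized to total mass one. We write $q_g(f)$ for the integral of $f$, and $\Cov_g(f,f')=q_g(ff')-q_g(f)q_g(f')$. The derivative of $q_g(f)$ as $g$ moves in the direction $f'$ is $\Cov_g(f,f')$.

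\begin{lemma}\name{Complex tilts of one agent}\label{lem:one}
(a) Let $g_0$ be real and $\kappa=\norm{g-g_0}_\infty\le1/10$. Then $|q_g/q_{g_0}-1|\le3\kappa$, and
\[
 |\Cov_g(f,f')-\Cov_{g_0}(f,f')|\le4\kappa\sd(f)\sd(f')
\]
for all complex $f,f'$, where $\sd$ is the standard deviation under $q_{g_0}$.

(b) There is a smooth, monotone, $8$-Lipschitz map $\mu_i:\cplx^m\to\cplx^m$ with bounded second derivatives such that $\mu_i(\theta)=q_{\theta\cdot y_i}(y_i)$ whenever $\norm{\im P_i\theta}\le1/20$. It depends only on $P_i\theta$ and commutes with complex conjugation.
\end{lemma}

\begin{proof}
The first bound in (a) follows from $|e^{g-g_0}-1|\le e^\kappa-1$. For the second, center $f$ and $f'$ under $q_{g_0}$. The difference is then at most $(3\kappa+9\kappa^2)\sd(f)\sd(f')$.

For (b), work in the complex range of $P_i$. On the convex set $\norm{\im\theta}\le1/10$, the map $\theta\mapsto q_{\theta\cdot y_i}(y_i)$ is holomorphic, with derivative $Ju=\Cov_{\theta\cdot y_i}(y_i,u\cdot y_i)$. Part (a) with $g_0=\re\theta\cdot y_i$ gives $\norm{Ju}\le2\sd(u\cdot y_i)$ and $\langle u,Ju\rangle\ge\frac12\sd(u\cdot y_i)^2$. Hence $\norm{u-Ju/4}\le\norm u$, and $\theta-q_{\theta\cdot y_i}(y_i)/4$ is $1$-Lipschitz on that set. By Kirszbraun's theorem it has a $1$-Lipschitz extension $A$ to the whole space, and $4(\theta-A(\theta))$ is monotone and $8$-Lipschitz. Average this map with its reflection under conjugation, convolve it with a smooth radial probability density of radius $1/20$, and compose it with $P_i$. The mean value property shows that the convolution leaves the map unchanged where $\norm{\im P_i\theta}\le1/20$.
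\end{proof}

We extend the tilted priors in a similar way. Fix a smooth odd $C$-Lipschitz map $\chi$ of $\real^m$ that is the identity on the ball of radius $1/20$ and has norm at most $1/10$. Let $q_i^\theta=q_g$ with $g=(\re\theta+\iota\chi(\im P_i\theta))\cdot y_i$. On the tube
\[
 \mathcal T=\{\theta\in\cplx^m:\norm{\im P_i\theta}<1/20\text{ for all }i\},
\]
both $q_i^\theta=q_{\theta\cdot y_i}$ and $\mu_i(\theta)=q_i^\theta(y_i)$ are holomorphic.

We interpret $\theta$ as a vector of prices and $\mu=\sum_i\mu_i$ as the supply at these prices. Dual ascent raises the prices until the supply, together with the share $\sigma^2\theta$ of the spare agents, meets the demand $w$. We add noise of complex amplitude $z$,
\begin{equation}\label{eq:price}
 \dd\theta=\big(w-\sigma^2\theta-\mu(\theta)\big)\dd\tau+\sqrt2\,z\,\dd B,
\end{equation}
where $B$ is a two-sided Brownian motion in $\real^m$. This equation is used only in the analysis.

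\begin{lemma}\name{Stationary prices}\label{lem:stat}
Let $|z|\le2$, and let $b:\cplx^m\to\cplx^m$ be Lipschitz and $(\sigma^2/2)$-monotone. Then $\dd\theta=-b(\theta)\dd\tau+\sqrt2z\,\dd B$ has a unique stationary solution, which is a function of the past increments of $B$. It satisfies $\E b(\theta)=0$ and
\begin{equation}\label{eq:conc}
 \PP\big(\norm{P_i(\theta-\E\theta)}\ge s\big)\le Ce^{-c\sigma^2s^2}\qquad\text{for all $i$ and $s\ge0$}.
\end{equation}
\end{lemma}

\begin{proof}
Two solutions with the same noise approach each other at rate $\sigma^2/2$. Hence the solutions started in the remote past converge to a unique stationary solution, whose mean drift vanishes. Adding to $B$ a path with derivative $\dot h\in L^2$ moves $\theta(0)$ by at most $\sqrt2|z|\int_{-\infty}^0e^{\sigma^2\tau/2}\norm{\dot h}\dd\tau\le3\norm{\dot h}_{L^2}/\sigma$. Gaussian concentration, applied to the at most ten real coordinates of $P_i\theta$, gives \eqref{eq:conc}.
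\end{proof}

All equations below are driven by the same $B$, so their solutions are jointly stationary. If $d$ is a stationary process with continuously differentiable paths and $d,\dot d\in L^2$, then $\E\norm d^2$ is constant, and therefore
\begin{equation}\label{eq:energy}
 \E\langle d,\dot d\rangle=0.
\end{equation}

For real $z$, equation \eqref{eq:price} is an ordinary Langevin diffusion at temperature $z^2$. Fourier inversion suggests that $\pi_w$ corresponds to the temperature $-1$. The next result makes this precise by continuing an exact identity from real $z$ to $z=\iota$.

\begin{proposition}\name{Imaginary noise gives the law of each agent}\label{prop:marg}
For a finite instance, let $\theta$ be the stationary solution of \eqref{eq:price} with $z=\iota$. Then $a=\E\theta$ is real, and for every agent $i$ and trajectory $x$,
\[
 \pi_w(X_i=x)=(1+O(\eps))\,\E q_i^\theta(x)=(1+O(1/\sigma))\,q_i^a(x).
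\]
\end{proposition}

\begin{proof}
Replacing $B$ by $-B$ conjugates $\theta$. Hence $a$ and $\rho_i(x)=\E q_i^\theta(x)$ are real, and $\sum_x\rho_i(x)=1$. Call $F$ a \emph{test function} if it is a smooth function of $P_j\theta$ for some $j$, is holomorphic on $\mathcal T$, equals $1$ at $a$, and has derivative bounded by $Ce^{2\norm{P_j(\theta-a)}}$. The ratios $q_j^\theta(x)/q_j^a(x)$ are test functions. Call a random price \emph{concentrated} if it satisfies \eqref{eq:conc} and its mean is within $C/\sigma^2$ of $a$. A concentrated price lies in $\mathcal T$ with probability at least $1-\eps$. At such a price, a test function has mean $1+O(1/\sigma)$, and the function and its derivative have bounded moments of every fixed order. In particular $\rho_i(x)=(1+O(1/\sigma))q_i^a(x)>0$.

Fix $i$ and $x$, and put $y=y_i(x)$ and $R(\theta)=q_i^\theta(x)/q_i^a(x)$. \emph{Pinning} agent $i$ to $x$ means removing it and replacing $w$ by $w-y$, with the other maps $\mu_j$ unchanged. Let $\hat\theta$ be the stationary price of the pinned instance at $z=\iota$. The first three steps prove that every test function $F$ satisfies
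\begin{equation}\label{eq:pin}
 \E F(\hat\theta)\;\E R(\theta)=\E[F(\theta)R(\theta)]+O(\eps).
\end{equation}

\emph{Step 1: interpolation.} Let $|z|\le2$, and replace $w$ in \eqref{eq:price} by $\omega\in\cplx^m$. If $d$ is the difference of the solutions for $\omega$ and $\omega'$, then \eqref{eq:energy} and the vanishing of the mean drift give
\[
 \langle\E d,\omega-\omega'\rangle\ge\sigma^2\norm d_2^2,\qquad \norm{\omega-\omega'}\le(\sigma^2+8N)\norm d_2 .
\]
Thus the map from $\omega$ to the stationary mean is Lipschitz and strongly monotone, and hence bijective. Let $\omega(z)$ be the value for which the mean is $a$, and let $\theta_z$ be the corresponding solution. Let $\hat\theta_z$ be the stationary solution of
\[
 \dd\hat\theta=\big(\omega(z)-\sigma^2\hat\theta-\mu(\hat\theta)-z^2(\mu_i(\hat\theta)-y)\big)\dd\tau+\sqrt2\,z\,\dd B .
\]
Lemma~\ref{lem:stat} applies because the added term is $32$-Lipschitz. By \eqref{eq:energy},
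$\frac12\sigma^2\norm{\hat\theta_z-\theta_z}_2\le4\norm{\mu_i(\theta_z)-y}_2\le C$, so both prices are concentrated. Therefore
\[
 \Psi(z)=\E F(\hat\theta_z)\;\E R(\theta_z)-\E[F(\theta_z)R(\theta_z)]
\]
is bounded by $C$. Since $\omega(\iota)=w$, we have $\theta_\iota=\theta$ and $\hat\theta_\iota=\hat\theta$, and \eqref{eq:pin} states that $|\Psi(\iota)|\le\eps$.

For real $z\ne0$, uniqueness and conjugation show that $\omega(z)$ is real, and so both processes are real. They are Langevin diffusions, with stationary densities proportional to $e^{-U/z^2}$ and $Re^{-U/z^2}$, respectively, where
\[
 U(\theta)=\tfrac12\sigma^2\norm\theta^2-\omega(z)\cdot\theta+\sum_j\log\int e^{\theta\cdot y_j}\dd p^j .
\]
Here we used $\nabla\log R=y-\mu_i$. Hence $\Psi(z)=0$ for real $z\neq0$.

\emph{Step 2: $\Psi$ is almost holomorphic.} Let $\zeta\sim\mathcal N(0,\sigma^{-2}I)$ be the stationary solution of $\dd\zeta=-\sigma^2\zeta\dd\tau+\sqrt2\dd B$. The process $u_z=\theta_z-z\zeta$ has mean $a$ and solves
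\begin{equation}\label{eq:ode}
 \dot u_z=\omega(z)-\sigma^2u_z-\mu(u_z+z\zeta).
\end{equation}
Apply \eqref{eq:energy} to $u_z-u_{z'}$. This difference has mean zero, so $\omega$ drops out, and monotonicity gives $\sigma^2\norm{u_z-u_{z'}}_2\le8N|z-z'|\norm\zeta_2$. Since $m\le5N$, the function $\omega(z)=\sigma^2a+\E\mu(\theta_z)$ is Lipschitz with a constant polynomial in $N$. In particular it is differentiable almost everywhere.

Equation \eqref{eq:ode} is contracting, and $\mu$ has bounded first and second derivatives. Its stationary solution is therefore continuously differentiable in the parameters $(z,\omega)$, and the derivatives solve the linearized equation. By Gronwall's inequality, the difference quotients and derivatives of $z\mapsto\theta_z$ are bounded in $L^4$ by a polynomial in $N$. The same holds for $\hat\theta_z$, so $\Psi$ is Lipschitz.

Let $\partial_1,\partial_2$ be the derivatives in $\re z$ and $\im z$, and let $\bar\partial=(\partial_1+\iota\partial_2)/2$. At a point where $\omega$ is differentiable, $\xi=\bar\partial\theta_z=\bar\partial u_z$ has mean zero and satisfies
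\begin{equation}\label{eq:dbar}
 \dot\xi=\bar\partial\omega-\sigma^2\xi-J\xi+r,\qquad r=\tfrac12\big(J(\iota\partial_2\theta_z)-\iota J(\partial_2\theta_z)\big),
\end{equation}
where $J$ is the real-linear derivative of $\mu$ at $\theta_z$. On $\mathcal T$ the map $J$ is complex-linear and $r=0$. Hence $\norm r_2\le\eps$ by H\"older's inequality. Since $\langle\xi,J\xi\rangle\ge0$, identity \eqref{eq:energy} gives $\norm\xi_2\le\eps$. Taking the mean in \eqref{eq:dbar} then gives $\norm{\bar\partial\omega}\le\eps$.

Because $\bar\partial z^2=0$, the process $\bar\partial\hat\theta_z$ also satisfies \eqref{eq:dbar}, with $\hat\theta_z$ and $\mu+z^2\mu_i$ in place of $\theta_z$ and $\mu$. Both of its forcing terms are $O(\eps)$ in $L^2$, so $\norm{\bar\partial\hat\theta_z}_2\le\eps$. The functions $F$ and $R$ are holomorphic on $\mathcal T$. The chain rule on $\mathcal T$, and H\"older's inequality outside it, now give $|\bar\partial\Psi|\le\eps$ almost everywhere.

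\emph{Step 3: continuation.} By the Cauchy--Pompeiu formula, $\Psi$ is within $O(\eps)$ of a holomorphic function $\Psi_0$ on the disc $|z|<2$. On the upper half-disc, $|\Psi_0|$ is at most $C$, and it is at most $\eps$ on the diameter. Since $\log|\Psi_0|$ is subharmonic, $|\Psi_0(\iota)|\le C\eps^{c}$, where $c$ is the harmonic measure of the diameter seen from $\iota$. This proves \eqref{eq:pin}.

\emph{Step 4: identification.} Write $\rho_j^{i,x}$ for $\rho_j$ in the pinned instance. Taking $F=q_j^\theta(x')/q_j^a(x')$ in \eqref{eq:pin} gives
\[
 \rho_i(x)\rho_j^{i,x}(x')=(1+O(\eps))\,\E[q_i^\theta(x)q_j^\theta(x')].
\]
The expectation is symmetric in the two agents, so
\begin{equation}\label{eq:swap}
 \rho_i(x)\rho_j^{i,x}(x')=(1+O(\eps))\,\rho_j(x')\rho_i^{j,x'}(x).
\end{equation}
If $i$ is the only agent, then $\hat\theta=(w-y)/\sigma^2+\iota\zeta$. Put $y'=y_i(x')$ and $F=e^{(\theta-a)\cdot(y'-y)}$, so that $FR=q_i^\theta(x')/q_i^a(x')$ on $\mathcal T$. Then \eqref{eq:pin} and a Gaussian integral give
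\begin{equation}\label{eq:last}
 \frac{\rho_i(x')}{\rho_i(x)}=(1+O(\eps))\frac{p^i(x')}{p^i(x)}\,\E e^{\hat\theta\cdot(y'-y)}
 =(1+O(\eps))\frac{p^i(x')e^{-\norm{w-y'}^2/2\sigma^2}}{p^i(x)e^{-\norm{w-y}^2/2\sigma^2}} .
\end{equation}
Both relations hold in every finite instance.

Now order the agents with $i$ first. Draw each agent from its law $\rho$ in the instance where the earlier agents are pinned, and let $\nu$ be the resulting law of $X$. By \eqref{eq:swap}, moving any agent to the end of the order changes each value of $\nu$ by a factor $1+O(N\eps)$. By \eqref{eq:last}, the ratio $\nu/\pi_w$ therefore changes by such a factor when one trajectory changes. Thus the ratio is constant up to a factor $1+O(N^2\eps)$. Both laws have mass one, so $\nu=(1+O(N^2\eps))\pi_w$. The marginal of agent $i$ under $\nu$ is $\rho_i$, which completes the proof.
\end{proof}

The prices in \eqref{eq:price} respond monotonically to the demand. Proposition~\ref{prop:marg} transfers this property to the team.

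\begin{theorem}\name{The total contribution is log-concave}\label{thm:lc}
Let Assumption~\ref{as:spare} hold, with arbitrary priors and any $m$. Then $\nabla^2\log Z$ is negative definite everywhere. Moreover, for all $w,v\in\real^m$ and all bounded real functions $f_i$,
\begin{equation}\label{eq:master}
 \Var_{\pi_w}\Big(\sum_if_i(X_i)+\frac{v\cdot S}{\sigma^2}\Big)\le\frac{\norm v^2}{\sigma^2}+\Big(1+\frac{CD^2}{\sigma^2}\Big)\sum_i\E_{\pi_w}f_i^2 .
\end{equation}
\end{theorem}

\begin{proof}
Write $F=\sum_if_i(X_i)$, $\norm f^2=\sum_i\E_{\pi_w}f_i^2$ and
\[
 Q(f,v)=\Var_{\pi_w}(F+v\cdot S/\sigma^2)-\norm v^2/\sigma^2 .
\]
Differentiating $Z$ gives $Q(0,v)=v^\top\nabla^2\log Z(w)v$.

\emph{Step 1: reduction to finite instances.} Fix $f$, $v$ and $w$, and let $V=F+v\cdot S/\sigma^2$. Both $Q(f,v)$ and $\norm f$ are determined by the prior mean of the vector $e^{-\norm{w-S}^2/2\sigma^2}(1,V,V^2,\sum_if_i^2)\in\real^4$. This mean is linear in each prior. By Carath\'eodory's theorem we can replace the priors, one after the other, by laws with at most five atoms without changing it. The contributions then span a space of dimension at most $5N$. The component of $w$ orthogonal to this space does not affect $\pi_w$, and the orthogonal component $v^\perp$ of $v$ adds $-\norm{v^\perp}^2/\sigma^2$ to $Q$. It thus suffices to consider finite instances.

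\emph{Step 2: comparison of two prices.} Suppose first that $\norm f_\infty:=\max_i\norm{f_i}_\infty\le1$ and $\norm v\le1$. For $0<h\le(N\sigma^2)^{-1}$, consider the instance with priors proportional to $e^{hf_i}p^i$ and demand $w+hv$, whose objects we mark with $h$. Let $\theta$ and $\theta^h$ be the two stationary prices at $z=\iota$, and put $a=\E\theta$ and $d=\theta^h-\theta$. By \eqref{eq:energy} and Lemma~\ref{lem:one},
\[
 \sigma^2\norm d_2\le h+\sum_i\norm{\mu_i^h(\theta)-\mu_i(\theta)}_2\le CNh+\eps ,
\]
so $\norm d_2\le C/\sigma^2$. Let $\kappa_i=h+\max\{\norm{P_i(\theta-a)},\norm{P_i(\theta^h-a)}\}$. By \eqref{eq:conc}, $\E\kappa_i^2\le C/\sigma^2$, and the event $\mathcal G=\{\max_i\kappa_i<1/20\}$ has probability at least $1-\eps$. Its complement contributes $O(\eps)$ to the expectations below, by H\"older's inequality. On $\mathcal G$ define
\[
 g_i=hf_i+d\cdot y_i,\qquad\Delta_i=q_{\theta\cdot y_i+g_i}-q_{\theta\cdot y_i},
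\]
so that $\mu_i^h(\theta^h)-\mu_i(\theta)=\Delta_i(y_i)$. The vanishing of the mean drift and \eqref{eq:energy} give
\begin{align}
 hv&=\sigma^2\E d+\sum_i\E[\one_{\mathcal G}\Delta_i(y_i)]+O(\eps),\label{eq:mean}\\
 h\,v\cdot\E d&=\sigma^2\norm d_2^2+\sum_i\E\big[\one_{\mathcal G}\re\Delta_i(\bar g_i-hf_i)\big]+O(\eps).\label{eq:en2}
\end{align}

Let $\Phi(h)$ be the logarithm of the prior mean of $\exp(hF-\norm{w+hv-S}^2/2\sigma^2)$. Then $\Phi''(0)=Q(f,v)$, $|\Phi'''|\le CN^3$, and
\[
 \Phi'(h)=\E^hF-v\cdot(w+hv-\E^hS)/\sigma^2,
\]
where $\E^h$ is the mean under the law \eqref{eq:piw} of the perturbed instance. Proposition~\ref{prop:marg} expresses $\E^hF$ and $\E^hS$ through $\theta^h$. In particular $(w+hv-\E^hS)/\sigma^2=\E\theta^h+O(\eps)$, because the mean drift vanishes. Hence
\[
 \Phi'(h)-\Phi'(0)=\sum_i\E[\one_{\mathcal G}\re\Delta_i(f_i)]-v\cdot\E d+O(\eps).
\]
Multiplying by $h$ and using \eqref{eq:en2}, we obtain
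\begin{equation}\label{eq:Q}
 h^2Q(f,v)=\sum_i\E\big[\one_{\mathcal G}\re\Delta_i(2hf_i-\bar g_i)\big]-\sigma^2\norm d_2^2+O(\eps+N^3h^3).
\end{equation}

\emph{Step 3: bounds on the two terms.} On $\mathcal G$ we have $\Delta_i(\cdot)=(A_1+\iota A_2)(\cdot,g_i)$, where the real symmetric bilinear forms $A_1,A_2$ are defined by $A_1+\iota A_2=\int_0^1\Cov_{\theta\cdot y_i+tg_i}\dd t$. Apply Lemma~\ref{lem:one}(a) with $g_0=a\cdot y_i$. For real functions $\phi,\phi'$, it gives $A_1(\phi,\phi)\ge\frac12\sd(\phi)^2$ and $|A_2(\phi,\phi')|\le4\kappa_i\sd(\phi)\sd(\phi')$. Writing $g_i=\alpha+\iota\beta$ and maximizing over $\alpha$ and $\beta$,
\begin{align*}
 \re\Delta_i(2hf_i-\bar g_i)&=2hA_1(f_i,\alpha)-A_1(\alpha,\alpha)-2hA_2(f_i,\beta)-A_1(\beta,\beta)\\
 &\le h^2A_1(f_i,f_i)+Ch^2\kappa_i^2\,q_i^a(f_i^2).
\end{align*}
Each measure $q=q_{\theta\cdot y_i+tg_i}$ satisfies $q/q_i^\theta=1+O(\norm{g_i}_\infty)$ and $-\re(q(f_i)^2)\le(\im q(f_i))^2\le9\kappa_i^2q_i^a(f_i^2)$. Therefore
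\[
 A_1(f_i,f_i)\le\re q_i^\theta(f_i^2)+C(\norm{g_i}_\infty+\kappa_i^2)\,q_i^a(f_i^2).
\]
Since $\E\norm{g_i}_\infty\le h+\norm d_2\le C/\sigma^2$, Proposition~\ref{prop:marg} shows that the sum in \eqref{eq:Q} is at most $h^2(1+C/\sigma^2)\norm f^2$.

For the other term, Lemma~\ref{lem:one}(a) gives $\norm{\Delta_i(y_i)}\le C(\norm d+h\sd(f_i))$. By \eqref{eq:mean}, we have $h\norm v\le CN\sigma^2\norm d_2+Ch\sqrt N\norm f+\eps$, and so
\[
 \sigma^2\norm d_2^2\ge ch^2\norm v^2/(N\sigma)^2-h^2\norm f^2/\sigma^2-\eps .
\]
All errors are uniform in $h$. We substitute both bounds in \eqref{eq:Q} and take $h=\eps^{1/3}$. By homogeneity, for all $f$ and $v$ and a new value of $\eps$,
\begin{equation}\label{eq:almost}
 Q(f,v)\le\Big(1+\frac C{\sigma^2}\Big)\norm f^2-\frac{c\norm v^2}{(N\sigma)^2}+\eps\big(\norm f_\infty^2+\norm v^2\big).
\end{equation}
Taking $f=0$ proves that $\nabla^2\log Z$ is negative definite.

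\emph{Step 4: rare trajectories.} It remains to remove $\norm f_\infty$ from \eqref{eq:almost}, whose value of $\eps$ we now fix. For $i\ne j$, let $Z_{ij}$ be the density of the total without agents $i$ and $j$. The Hessian of $\log Z_{ij}$ is at most $0$ by Step 3, and at least $-\sigma^{-2}I$ by the formula for $Q(0,v)$. Under $\pi_w$, the law of $(X_i,X_j)$ is proportional to $p^ip^jZ_{ij}(w-y_i-y_j)$. Its cross ratios thus lie between $e^{-1/\sigma^2}$ and $e^{1/\sigma^2}$, and so does its ratio to the product of its marginals. Consequently,
\begin{equation}\label{eq:pair}
 |\Cov_{\pi_w}(\phi(X_i),\phi'(X_j))|\le\E_{\pi_w}|\phi|\;\E_{\pi_w}|\phi'| .
\end{equation}
Split $f=f'+f''$, where $f_i''$ is the restriction of $f_i$ to the trajectories $x$ with $\pi_w(X_i=x)<\sqrt\eps$. Then $\norm{f'}_\infty^2\le\eps^{-1/2}\norm f^2$ and $\E_{\pi_w}|f_i''|\le\sqrt5\,\eps^{1/4}\norm f$. Expanding the variance, and using \eqref{eq:pair}, $f_i'f_i''=0$ and $\norm S\le N$, we get
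\[
 Q(f,v)\le Q(f',v)+\norm{f''}^2+CN^2\eps^{1/4}(\norm f^2+\norm v^2).
\]
Apply \eqref{eq:almost} to $f'$, and note that $\norm{f'}^2+\norm{f''}^2=\norm f^2$. The errors proportional to $\norm f^2$ are absorbed by increasing $C$. Those proportional to $\norm v^2$ are absorbed by the negative term. This proves \eqref{eq:master}.
\end{proof}

Marginals of log-concave functions are log-concave~\cite{BL}. Hence the barrier $u\mapsto\log\PP(W+u\in K)$, as a function of a correction $u$ to the total, is concave and has only global maxima. This remains true when each prior is replaced by its posterior at any stage of a diffusion sampler.

We next turn \eqref{eq:master} into a sampler. Algorithm~\ref{alg:main} reads a price from the contribution $W-S$ of the spare agents, and lets one agent respond to it. The task is satisfied after every iteration.

\begin{algorithm}[t]
\caption{Sampling with spare agents}\label{alg:main}
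\begin{algorithmic}
\Require priors $p^i$, contributions $y_i$, set $K$, variance $\sigma^2$, number of iterations $L$
\State Draw $X_i\sim p^i$ for all $i$, and draw $W$ from $\mathcal N(S,\sigma^2I)$ restricted to $K$
\For{$\ell=1,\dots,L$}
 \State Choose an agent $i$ uniformly at random, and set $\theta\gets(W-S)/\sigma^2$
 \Repeat
  \State Draw $x$ from the law proportional to $e^{\theta\cdot y_i}p^i$
  \State Accept $x$ with probability $\exp(-\norm{y_i(x)-y_i(X_i)}^2/2\sigma^2)$
 \Until{$x$ is accepted}
 \State Set $X_i\gets x$, update $S$, and draw $W$ from $\mathcal N(S,\sigma^2I)$ restricted to $K$
\EndFor
\State \Return $X$ and $W$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\name{The conditioned team can be sampled efficiently}\label{thm:mix}
Let Assumptions~\ref{as:spare} and~\ref{as:ops} hold, and let $K$ be closed and convex with nonempty interior. The chain on $X$ in Algorithm~\ref{alg:main} is reversible for $\pi$ and has spectral gap at least $1/(4N)$. Each iteration uses one restricted Gaussian draw and, on average, at most two tilted draws. If $0<\eta<1$ and
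\[
 L\ge2N\Big(N^2+\log\frac1{\PP(\mathcal C)}+2\log\frac1\eta\Big),
\]
then the output is within $\eta$ in total variation of the law of $(X,W)$ given $\mathcal C$.
\end{theorem}

\begin{proof}
Let $\lambda=C/\sigma^2$ be the constant in \eqref{eq:master}, and let $F=\sum_if_i(X_i)$, $\psi(w)=\E_{\pi_w}F$ and $H=-\nabla^2\log Z$. Since $\nabla\psi=\Cov_{\pi_w}(F,S)/\sigma^2$, inequality \eqref{eq:master} with $v=H^{-1}\nabla\psi$ reads
\[
 \Var_{\pi_w}F+\nabla\psi^\top H^{-1}\nabla\psi\le(1+\lambda)\sum_i\E_{\pi_w}f_i^2 .
\]
The Brascamp--Lieb inequality~\cite{BL} states that $\Var\psi\le\E[\nabla\psi^\top(\nabla^2U)^{-1}\nabla\psi]$ under a density proportional to $e^{-U}$ on a convex set, when $\nabla^2U$ is positive definite. Given $\mathcal C$, the density of $W$ is proportional to $Z\one_K$. The law of total variance thus gives
\begin{equation}\label{eq:si}
 \Var_\pi\Big(\sum_if_i(X_i)\Big)\le(1+\lambda)\sum_i\E_\pi f_i^2 .
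\end{equation}

Let $\phi$ be a bounded function of $X$, and let $\Var_i$ denote the conditional variance given all trajectories except $X_i$. For $f_i=\E_\pi[\phi\mid X_i]-\E_\pi\phi$, we have $\sum_i\E_\pi f_i^2=\Cov_\pi(\phi,\sum_if_i)$. The Cauchy--Schwarz inequality and \eqref{eq:si} give $\sum_i\E_\pi f_i^2\le(1+\lambda)\Var_\pi\phi$. For a team of $n$ agents, $2\le n\le N$, it follows that
\[
 (n-1-\lambda)\Var_\pi\phi\le\sum_i\E_\pi\Var_\pi(\phi\mid X_i).
\]
Conditioning on $X_i$ leaves $n-1$ agents and a translate of $K$. Suppose that $\gamma_{n-1}\Var\phi\le\sum_j\E\Var_j\phi$ for all such teams, which holds for one agent with $\gamma_1=1$. Each $j$ occurs in $n-1$ terms above, so the inequality holds for $n$ agents with $\gamma_n=\gamma_{n-1}(1-\lambda/(n-1))$. Thus $\gamma_N\ge1-\lambda(1+\log N)\ge1/2$, that is,
\begin{equation}\label{eq:tensor}
 \Var_\pi\phi\le2\sum_i\E_\pi\Var_i\phi .
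\end{equation}

Expanding the square in \eqref{eq:piw} shows that the inner loop draws $X_i$ from its exact law given $W$ and the other trajectories. It accepts with probability at least $e^{-1/2\sigma^2}\ge1/2$. The kernel $\mathsf P_i$ that draws $W$ given $X$ and then updates $X_i$ is therefore reversible and positive semidefinite.

A restriction of $\mathcal N(s,\sigma^2I)$ to $K$ has covariance at most $\sigma^2I$, again by the Brascamp--Lieb inequality. Two such restrictions with centers at distance at most $1$ thus have relative entropy at most $1/(2\sigma^2)$. By Pinsker's inequality, their total variation distance is at most $1/2$. With the other trajectories fixed, $\mathsf P_i$ therefore has spectral gap at least $1/2$, and so $\E_\pi[\phi(I-\mathsf P_i)\phi]\ge\frac12\E_\pi\Var_i\phi$. Averaging over $i$ and using \eqref{eq:tensor} gives the gap $1/(4N)$.

Finally, the initial law has density $\PP(\mathcal C)/g(S)$ with respect to $\pi$, where $g(s)=\PP(s+\sigma G\in K)$. The Cauchy--Schwarz inequality gives $g(s')^2\le g(s)e^{\norm{s-s'}^2/\sigma^2}$. Any two values of $S$ are within distance $N$, so this density is at most $e^{N^2}/\PP(\mathcal C)$. After $L$ iterations the law of $X$ is within $e^{-L/4N}(e^{N^2}/\PP(\mathcal C))^{1/2}\le\eta$ of $\pi$, and $W$ has its exact conditional law given $X$.
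\end{proof}

The gap is within a factor of four of the gap $1/N$ for independent agents, and it does not depend on $m$, $K$ or the priors. The same induction, started from \eqref{eq:master} with $v=0$, proves \eqref{eq:tensor} for $\pi_w$. As a special case, consider the Ising model proportional to $\exp(-\frac12x^\top Ax+h\cdot x)$ on $\{\pm1\}^N$, with $A$ positive semidefinite and $\max_iA_{ii}\le1/(4C_0\log N)$. Taking $y_i(x_i)=x_iA^{1/2}e_i$, $\sigma=1$ and $w=0$ shows that its Glauber dynamics has gap at least $1/(2N)$. There is no further condition on the field $h$, or on the rank or norm of $A$.

We now return to tasks without Gaussian agents, such as Example~\ref{ex:door}. The variable $G$ can then be simulated, and a margin ensures that the team does not rely on it.

\begin{corollary}\name{Surplus capacity replaces the Gaussian agents}\label{cor:margin}
Let $\sigma^2=C_0D^2\log N$ and $0<\eta\le1/2$. Suppose that $\PP(S\ge3s\one)\ge e^{-\Lambda}$ for some $s>0$, and that
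\[
 b:=\sigma^2(\Lambda+1)/s+\sigma\sqrt{2\log(m/\eta)}\le s .
\]
Take $K=\{w:w\ge b\one\}$. Then $\PP(\mathcal C)\ge e^{-\Lambda-1}$ and $\pi(S\ge0)\ge1-\eta$. Moreover, $\pi$ is proportional to the prior times a weight in $[0,1]$ that is at least $1-\eta$ wherever $S\ge2b\one$.
\end{corollary}

\begin{proof}
A union bound gives $\PP(\sigma G\ge-b\one)\ge1-\eta$, which proves the last claim. It also shows that $\Phi(u)=\log\PP(W\ge u)$ satisfies $\Phi(b\one)\ge\Phi((b+s)\one)\ge-\Lambda-1$. By Theorem~\ref{thm:lc}, $\Phi$ is concave. Hence the nonnegative vector $\theta=-\nabla\Phi(b\one)$ has $\sum_l\theta_l\le(\Lambda+1)/s$. Shifting the Gaussian and using concavity again,
\[
 \log\E[e^{t\sigma G_l}\mid\mathcal C]=\tfrac12t^2\sigma^2+\Phi(b\one-t\sigma^2e_l)-\Phi(b\one)\le\tfrac12t^2\sigma^2+t\sigma^2\theta_l .
\]
The Chernoff bound gives $\PP(\sigma G_l>b\mid\mathcal C)\le\eta/m$. Outside these $m$ events, $S=W-\sigma G\ge0$.
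\end{proof}

For example, let $D$ be fixed, let $s$ and $\Lambda$ be proportional to $N$, and let $m/\eta$ be polynomial in $N$. Then the margin $b$ is $O(\log N)$. The target in Corollary~\ref{cor:margin} includes this soft margin, and it is not the prior conditioned exactly on $S\ge0$.

\section{Hardness results}\label{sec:hard}

Assumption~\ref{as:spare} has the right order. Agents with integer contributions leave a periodic ripple of relative size about $e^{-2\pi^2\sigma^2}$ in the density of the total. Below the logarithmic threshold, the ripple is large enough to encode a combinatorial problem.

\begin{theorem}\name{Logarithmically many spare agents are necessary}\label{thm:hard}
Consider the instances with $D=1$ and integer $\sigma^2\ge(\log N)/257$ in which $K$ is a cube and each prior is uniform on two trajectories. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm samples $X$ given $\mathcal C$ within total variation $1/4$ on all of them in time polynomial in $N$, $m$ and $\log(1/\PP(\mathcal C))$. Moreover, there are such instances, with $N$ arbitrarily large, in which $Z$ is not log-concave.
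\end{theorem}

\begin{proof}
We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{Schaefer}. Given $n$ Boolean variables and $k$ triples, it asks for an assignment in which each triple has sum one. Let $\sigma^2$ be the least integer such that $1/\delta:=e^{2\pi^2\sigma^2}$ exceeds both $2(n+k)$ and a large absolute constant. Let $M$ be the largest even integer not exceeding $1/\delta$. Then $n+k\le M=O(n+k)$.

Assign to each variable $j$ a group of $M^4$ agents that each choose a fair bit, and let $a_j\in[0,1]$ be the average of these bits. Consider the $n+k$ affine forms
\[
 a_j\quad\text{for each variable},\qquad(a_j+a_{j'}+a_{j''}-1)/3\quad\text{for each triple}.
\]
Give each form $M^7$ coordinates of $\real^m$, and let the bits contribute its linear part to each of them. One bit changes at most $M^8$ coordinates, each by at most $M^{-4}$, so its contribution has diameter at most $1$. For each coordinate, add $M^4$ agents that contribute $\pm1/2$ to it with equal probability. Let $K$ be $[-1/4,1/4]^m$, translated to account for the constant terms of the forms. Then $N\le M^5+M^{12}\le M^{13}$, and so $\log N\le26\pi^2\sigma^2\le257\sigma^2$.

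Given the bits, the probability of $\mathcal C$ is the product of $g(t)^{M^7}$ over the values $t\in[-1,1]$ of the forms, where
\[
 g(t)=\sum_{l\in\mathbb Z}b_l\,\PP(|l+\sigma G_1+t|\le1/4)
\]
and $b_l$ is the probability that $M^4$ independent terms $\pm1/2$ sum to $l$. The ratios of consecutive binomial coefficients give $1-2l^2/M^4\le b_l/b_0\le1$. Hence $g(t)/b_0$ is within $O(\sigma^2/M^4)$ of the probability that $\sigma G_1+t$ is within $1/4$ of an integer. The Fourier series of this probability is $\frac12+\frac2\pi\delta\cos2\pi t+O(\delta^9)$. Therefore
\begin{equation}\label{eq:ripple}
 \log g(t)=\log(b_0/2)+\log\big(1+\tfrac4\pi\delta\cos2\pi t\big)+O(M^{-3}).
\end{equation}
In particular, $\log(1/\PP(\mathcal C))=O(M^8\log M)$.

Suppose that a solution exists, and set all bits of each group to the value of its variable. All forms are then integers. By \eqref{eq:ripple}, any bit string for which some form is farther than $1/20$ from the integers has log-weight smaller by at least $cM^6-O(M^5)$. There are at most $2^{M^5}$ bit strings. Given $\mathcal C$, all forms are thus within $1/20$ of integers with probability at least $3/4$.

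The form of a triple lies in $[-1/3,2/3]$, so it is then within $1/20$ of zero. After rounding the $a_j$, each triple has an integer sum within $3/10$ of one, and we have a solution. A sampler with error $1/4$ finds it with probability at least $1/2$. Since a solution can be checked, $\mathrm{NP}=\mathrm{RP}$.

For the last claim, keep only the $M^4$ agents added to one coordinate. If their density $Z$ were log-concave, $g$ would be log-concave too. However, \eqref{eq:ripple} gives $g(1/2)^2<g(0)g(1)$.
\end{proof}

Both operations of Assumption~\ref{as:ops} reduce to scalar draws on these instances, so the hardness comes entirely from the coordination of the agents.

\section{Conclusion}\label{sec:conclusion}

For convex constraints on a sum of bounded contributions, we have determined up to a constant factor how many Gaussian spare agents make capability composition tractable in the worst case, assuming $\mathrm{NP}\ne\mathrm{RP}$. The number is logarithmic in the size of the team. Above it, the total is log-concave and the conditioned team can be sampled by tilting one agent at a time, whatever the priors are. The results have three limitations. They do not cover constraints that are not additive, such as the distance constraints of the river crossing in~\cite{MLEP}. They count exact tilted draws, which a learned score provides only approximately. Finally, we have not optimized $C_0$ or tested the sampler numerically. Exact conditioning with spare agents whose priors are not Gaussian, and the effect of score errors, remain open.

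\end{document}
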